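# Compact Sets of Persistence Measures and the Limits of Template Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomials in template features approximate continuous functions of a persistence measure on sets that are compact for the partial transport distance $\mathrm{OT}_\infty$. Elchesen, Hartsock, Perea and Rask proved this and asked whether such sets can be characterized, for instance by supports and moments. We show that supports and moments do not suffice: the unit ball of $\ell^\infty$ embeds isometrically as a family of probability measures with identical supports and identical moments. We then characterize the relatively compact sets of off-diagonally finite measures of bounded persistence. The criterion includes a condition at large birth times, which our example shows cannot be dropped. On the completion of the finitely supported measures, it reduces to a bound on the supports and finiteness of an explicit modulus $\kappa(r)$. For measures in the unit square, 1-Lipschitz functions can be approximated within $O(r)$ using $O(r^{-2})$ templates and degree $O(\kappa(r)\log^3(1/r))$. When $\kappa(r)\ge 2r^{-2}$, both bounds are optimal in the worst case, apart from the logarithmic factor.

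## 1. Introduction

A persistence diagram records when the topological features of a filtered space appear and disappear. For large data sets, one often computes the diagrams of many random subsamples and averages them. The average is a measure on the birth-death plane, and so is the expected persistence measure that it estimates [4]. Learning from these descriptors means approximating a function on a space of measures.

Elchesen, Hartsock, Perea and Rask [9] proposed to integrate the measure against a few compactly supported functions, called templates, and to fit a polynomial in the resulting numbers. They proved that every $\mathrm{OT}_\infty$-continuous function can be approximated in this way on compact sets. They also found three necessary conditions for relative compactness and showed that these are not sufficient. They left a characterization open, suggesting supports and moments as possible ingredients.

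In this paper we study how far their approximation theorem reaches. We ask which sets it covers, and how many templates and how large a degree it needs there.

### 1.1 Contributions

We first construct an example that rules out any characterization by supports and moments (Theorem 3.1). Every separable metric space of diameter at most one is isometric to a set of probability measures that share a single support and a single sequence of moments.

We then characterize relative compactness in the space $\mathcal M_f^\infty$ studied in [9] (Theorem 4.2). One clause of the criterion asks that the tails of the measures fall into finitely many types at each scale. On the completion of the finitely supported measures, this clause can be replaced by explicit conditions on supports and masses (Theorem 4.5).

Next, for measures in the unit square, we turn the criterion into bounds on covering numbers, on the number of templates and on the degree (Theorem 5.2). We give worst-case lower bounds that match the first two up to constants and the third up to a logarithmic factor, provided the modulus is at least $2r^{-2}$ (Theorem 5.3).

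Lastly, we verify compactness for expected Vietoris–Rips measures of connected spaces with bounded diameter and a common lower bound on the masses of balls (Proposition 6.1). This fails without connectedness.

### 1.2 Related Work

Relatively compact sets of persistence *diagrams* were characterized by Perea, Munch and Khasawneh [13], and over metric pairs by Bubenik and Hartsock [3]. Divol and Lacombe [7] studied $\mathrm{OT}_\infty$ on measures.

The closest earlier result is due to Jylhä and Rajala [12, Theorem 1.3]. They characterize $W_\infty$-convergence of compactly supported probability measures, using lower bounds on the masses of balls and stabilization of the masses of separated parts of the support. Our thickness and island conditions are uniform versions of these two ideas. Their criterion fails for unbounded supports, and their setting has no diagonal.

Approximation of functions on Wasserstein spaces of finite exponent is treated in [6] and [14, Section 4.4]. Recent quantitative work on persistence features includes [2] and [10]. None of these gives degree bounds on general $\mathrm{OT}_\infty$-compact sets.

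We borrow several tools. Perturbing a measure without changing its moments goes back to Stieltjes. Smoothing by a power of $\sin u/u$ is Jackson's method. Recovering interval sums from noisy dyadic sums is the binary tree mechanism of differential privacy [8]. The idea that disjoint masses can all be estimated at nearly the cost of one appears in quantum amplitude estimation [1].

## 2. Background

### 2.1 Partial Optimal Transport

We write points as $x=(b_x,t_x)$, with $b_x$ the birth time and $t_x$ the persistence, and use the sup norm in these coordinates. Put
$$\mathbb W=\mathbb R\times(0,\infty),\qquad \Delta=\mathbb R\times\{0\},\qquad \mathbb W_r=\{t>r\},\qquad Q=[0,1]\times(0,1].$$
Let $A^r=\{y\in\mathbb W:\operatorname{dist}(y,A)\le r\}$ and $B(x,r)=\{x\}^r$.

A *coupling* of Radon measures $\mu,\nu$ on $\mathbb W$ is a measure on $(\mathbb W\cup\Delta)^2$ whose marginals restrict to $\mu$ and $\nu$ on $\mathbb W$. Its cost is the essential supremum of $\|x-y\|$, and $\mathrm{OT}_\infty(\mu,\nu)$ is the infimal cost. The ground metrics in [9] change this distance by a bounded factor, so they give the same compact sets.

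Let $\mathcal M^\infty$ consist of the Radon measures whose support has bounded persistence. Let $\mathcal M_f^\infty$ consist of those that also satisfy $\mu(\mathbb W_r)<\infty$ for all $r>0$. Both spaces are complete, and $\mathrm{OT}_\infty$-convergence implies vague convergence ([7, Propositions 3.10 and 3.11], [9, Theorem 5.3]). In particular, relative compactness is the same as total boundedness.

Part (a) of the next lemma is a form of [9, Lemma 5.2].

**Lemma 2.1.** *Let $\mu,\nu\in\mathcal M_f^\infty$ and $r>0$.*

*(a) If $\mathrm{OT}_\infty(\mu,\nu)<r$, then $\mu(A)\le\nu(A^r)$ for all Borel $A\subset\mathbb W_r$. Moreover, every point of $\operatorname{spt}\mu\cap\mathbb W_r$ is within $r$ of a point of $\operatorname{spt}\nu$.*

*(b) If $\mu(A)\le\nu(A^r)$ and $\nu(A)\le\mu(A^r)$ for all compact $A\subset\mathbb W_{2r}$, then $\mathrm{OT}_\infty(\mu,\nu)\le2r$.*

*Proof.* (a) A coupling of cost less than $r$ sends the mass of $A$ into $A^r$. The second claim follows by applying the first to shrinking balls.

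(b) Collapse $\Delta$ to a point $*$, and use the metric $\min(\|x-y\|,t_x+t_y)$ on the quotient. Put
$$\tilde\mu=\mu|_{\mathbb W_r}+\nu(\mathbb W_r)\delta_*,\qquad \tilde\nu=\nu|_{\mathbb W_r}+\mu(\mathbb W_r)\delta_*.$$
These measures have the same finite mass. By Strassen's theorem [15, Theorem 11], they have a coupling of cost at most $2r$ if $\tilde\mu(A)\le\tilde\nu(A')$ for every closed $A$, where $A'$ is the closed $2r$-neighborhood of $A$ in the quotient.

If $*\notin A'$, then $A\subset\mathbb W_{2r}$, and the inequality follows from the hypothesis and inner regularity. If $*\in A'\setminus A$, the atom of $\tilde\nu$ suffices. If $*\in A$, the complement of $A'$ lies in $\mathbb W_{2r}$, and the hypothesis gives $\tilde\nu((A')^c)\le\tilde\mu(A^c)$.

Finally, route the coupled pairs with $t_x+t_y\le2r$ through $\Delta$, and match all mass outside $\mathbb W_r$ with $\Delta$. ∎

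### 2.2 Template Polynomials

A *template polynomial* with $N$ templates and degree $k$ is a function
$$G(\mu)=P\Big(\int f_1\,d\mu,\dots,\int f_N\,d\mu\Big),$$
where $f_i\in C_c(\mathbb W)$ and $P$ is a real polynomial of total degree $k$. By [9, Theorem 3.5], these functions approximate continuous functions uniformly on compact sets of measures.

## 3. Supports and Moments Do Not Determine Compactness

**Theorem 3.1.** *There is an affine map $z\mapsto\mu_z$ from the closed unit ball of $\ell^\infty$ to the absolutely continuous probability measures on $\mathbb W$ such that:*

1. *every $\mu_z$ has support $[4,\infty)\times[2,3]$, and $\frac12\mu_0\le\mu_z\le\frac32\mu_0$;*
2. *every polynomial is $\mu_z$-integrable, with integral independent of $z$;*
3. *$\mathrm{OT}_\infty(\mu_z,\mu_{z'})=\|z-z'\|_\infty$.*

*Proof.* Euler's identity [11, Section 1.3] states that
$$\prod_{l\ge0}(1-2^{-l}\zeta)=\sum_{i\ge0}(-1)^ia_i\zeta^i,\qquad a_i=\frac{2^{-i(i-1)/2}}{\prod_{l=1}^i(1-2^{-l})}>0.$$
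Taking $\zeta=2^k$ gives
$$\sum_{i\ge0}(-1)^ia_i(2^i)^k=0\qquad(k=0,1,2,\dots).\tag{3.1}$$

Write each positive integer uniquely as $m=(2j-1)2^i$, with $j\ge1$ and $i\ge0$. Put $w_m=c\,2^{-j}a_i$, where $c$ is chosen so that $6\sum_m w_m=1$. Then $\sum_m w_mm^k<\infty$ for all $k$. On the cell $[4m,4m+4)$ define
$$\rho_z(4m+u)=w_m\cdot\begin{cases}2+(-1)^iz_j,&0\le u<1,\\ 1,&1\le u<3,\\ 2-(-1)^iz_j,&3\le u<4.\end{cases}$$
Let $\mu_z=\rho_z(b)\,db\,dt$ on $[4,\infty)\times[2,3]$. Property (1) is immediate.

For (2), it is enough to consider a polynomial $P$ in $b$ alone. With $g=1_{[0,1)}-1_{[3,4)}$, the function $\tilde P(y)=\int P(b)g(b-y)\,db$ is a polynomial. By absolute convergence and (3.1),
$$\int P\,(\rho_z-\rho_0)\,db=c\sum_j2^{-j}z_j\sum_i(-1)^ia_i\,\tilde P\big(4(2j-1)2^i\big)=0.$$

For (3), consider the $m$th cell. There the two densities have the same mass and are at least $w_m$. Their distribution functions differ by at most $w_m|z_j-z_j'|$. Monotone transport in $b$ therefore moves points by at most $|z_j-z_j'|$, which proves the upper bound.

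Conversely, suppose that $\mathrm{OT}_\infty(\mu_z,\mu_{z'})<s<z_j-z_j'$ for some $j$, so that $s<2$. Take $m=2j-1$ and $A=[4,4m+1]\times[2,3]$. Then
$$\mu_z(A)=\mu_{z'}(A)+w_m(z_j-z_j')>\mu_{z'}(A)+w_ms=\mu_{z'}(A^s),$$
contradicting Lemma 2.1(a). Exchanging $z$ and $z'$ completes the proof. ∎

**Corollary 3.2.** *Every separable metric space of diameter at most $1$ is isometric to a subset of $\mathcal M_f^\infty$ whose elements have the support and moments of $\mu_0$. Hence supports and moments determine neither compactness nor relative compactness.*

*Proof.* For a dense sequence $(y_j)$, the map $y\mapsto(d(y,y_j))_j$ is an isometry into the unit ball of $\ell^\infty$. Apply this to a compact space and to a countably infinite space with all nonzero distances equal to $1$. ∎

By property (1), all these sets satisfy the three necessary conditions of [9, Section 5.2].

## 4. Compact Subsets of Measure Space

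A small transport cannot change the mass of a part of the support that is far from everything else. We give such parts a name.

**Definition 4.1.** An *$r$-island* of $\mu$ is a nonempty set $A\subset\operatorname{spt}\mu\cap\mathbb W_r$ with $\operatorname{dist}(A,\operatorname{spt}\mu\setminus A)\ge r$.

An island is open and closed in the support, so it is Borel and has positive mass.

### 4.1 A Criterion in $\mathcal M_f^\infty$

**Theorem 4.2.** *A set $S\subset\mathcal M_f^\infty$ is relatively compact if and only if the following hold for every $r>0$.*

*(a) Persistence is bounded on $\bigcup_{\mu\in S}\operatorname{spt}\mu$, and $\sup_{\mu\in S}\mu(\mathbb W_r)<\infty$.*

*(b) For every $R$,*
$$\inf\{\mu(B(x,r)):\mu\in S,\ x\in\operatorname{spt}\mu\cap\mathbb W_{2r},\ |b_x|\le R\}>0.$$

*(c) There are $R>0$ and a finite partition of $S$ with the following property. Any $\mu,\nu$ in the same part give equal mass to each $r$-island of $\mu+\nu$, and*
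$$\mu(A)\le\nu(A^r)\quad\text{for all Borel }A\subset\mathbb W_r\cap\{|b|>R\}.\tag{4.1}$$

The family in Theorem 3.1 satisfies every requirement except (4.1), so that requirement cannot be dropped.

*Proof.* **Necessity.** Let $s=r/10$, and choose finitely many measures $\sigma\in S$ such that each $\mu\in S$ is at distance less than $s$ from one of them. Lemma 2.1(a) gives (a).

For $x$ as in (b), choose $y\in\operatorname{spt}\sigma$ within $s$ of $x$. Then
$$\mu(B(x,r))\ge\mu(B(y,2s))\ge\sigma(B(y,s)).$$
Here $y$ lies in a fixed compact subset of $\operatorname{spt}\sigma$. Cover that set by finitely many balls of radius $s/2$ centered in it. Each has positive mass and $B(y,s)$ contains one of them, which proves (b).

For (c), take parts of diameter less than $r/2$. Lemma 2.1(a) gives (4.1). For an $r$-island $A$ of $\mu+\nu$ it gives $\mu(A)\le\nu(A^{r/2})=\nu(A)$, and the reverse inequality follows by symmetry.

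**Sufficiency.** Fix $r$, and take $R$ and the partition from (c). We refine it into finitely many parts of diameter at most $24r$. Let $T$ bound the persistence.

*Step 1: supports.* Divide $\{|b|\le R,\ 2r<t\le T\}$ into finitely many sets of diameter at most $r$. Refine the partition according to which of these sets meet the support. Fix a resulting part $S'$. For $\mu,\nu\in S'$, every point of $\operatorname{spt}\mu\cap\mathbb W_{2r}$ is within $r$ of a point of $\operatorname{spt}\nu$. For points with $|b|>R$, this follows by applying (4.1) to shrinking balls.

*Step 2: classes.* Fix $\sigma\in S'$ and put $Y=\operatorname{spt}\sigma\cup\Delta$. A *chain* is a finite sequence in $Y$ with steps of length at most $6r$. Being joined by a chain divides $Y$ into countably many closed classes $C$, one of which contains $\Delta$.

The sets $C^{2r}$ are at mutual distance at least $2r$, and they cover the support of every measure in $S'$. If $C$ does not contain $\Delta$, then $C\subset\mathbb W_{6r}$, so the island condition gives
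$$\mu(C^{2r})=\nu(C^{2r})\qquad(\mu,\nu\in S').\tag{4.2}$$

The bounded set $Y_0=Y\cap\{|b|\le R+2r\}$ has a finite $r$-net. Choose a chain for each pair of net points in the same class. This gives $R'$ such that any two points of $Y_0$ in the same class are joined by a chain inside $\{|b|\le R'\}$. Let $\delta\in(0,1]$ be a lower bound for the infimum in (b), taken with $R'+r$ in place of $R$.

*Step 3: masses.* Apply (4.1) with $\nu=\sigma$. Since $\sigma\in\mathcal M_f^\infty$, there is $R''\ge R$ such that $\mu(\mathbb W_{2r}\cap\{|b|>R''\})\le\delta/2$ for all $\mu\in S'$.

Divide $\{|b|\le R'',\ 2r<t\le T\}$ into finitely many Borel cells of diameter at most $r$. By (a), we can split $S'$ into finitely many parts within which the vectors of cell masses differ by at most $\delta/2$ in $\ell^1$. For $\mu,\nu$ in one such part,
$$\mu(A)\le\nu(A^r)+\delta\quad\text{for all Borel }A\subset\mathbb W_{2r}.\tag{4.3}$$

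*Step 4: removing $\delta$.* For these $\mu,\nu$, a class $C$ and a compact set $A\subset\operatorname{spt}\mu\cap C^{2r}\cap\mathbb W_{24r}$, we claim that
$$\mu(A)\le\nu(A^{12r}\cap C^{2r}).\tag{4.4}$$
Note that $A^r\cap\operatorname{spt}\nu\subset C^{2r}$. If $A\subset\{|b|>R\}$, the claim therefore follows from (4.1). Otherwise some $y_0\in C\cap Y_0$ is within $2r$ of $A$, and there are two cases.

Suppose first that some $y_1\in C\cap Y_0$ is farther than $4r$ from $A$. This always happens if $\Delta\subset C$. A chain from $y_0$ to $y_1$ inside $\{|b|\le R'\}$ contains a point $y$ with $4r<\operatorname{dist}(y,A)\le10r$. Then $t_y>14r$, so $y\in\operatorname{spt}\sigma$, and Step 1 gives $x\in\operatorname{spt}\nu$ within $r$ of $y$. The ball $B(x,r)$ has $\nu$-mass at least $\delta$, lies in $A^{12r}\cap C^{2r}$, and misses $A^r$. Thus (4.3) implies (4.4).

Suppose instead that all of $C\cap Y_0$ is within $4r$ of $A$. Then $C$ does not contain $\Delta$, and the set $E=(\operatorname{spt}\nu\cap C^{2r})\setminus A^{6r}$ lies in $\mathbb W_r\cap\{|b|>R\}$. By (4.1) and (4.2),
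$$\nu(E)\le\mu(E^r)\le\mu(C^{2r})-\mu(A)=\nu(C^{2r})-\mu(A),$$
which again gives (4.4).

Summing over the classes gives $\mu(A)\le\nu(A^{12r})$ for every compact $A\subset\mathbb W_{24r}$. The same holds with $\mu$ and $\nu$ exchanged. Lemma 2.1(b) now gives $\mathrm{OT}_\infty(\mu,\nu)\le24r$. ∎

### 4.2 The Completion of the Finitely Supported Measures

Let $\mathcal M_c^\infty$ be the set of Radon measures for which $\operatorname{spt}\mu\cap\{t\ge r\}$ is compact for every $r>0$. It is closed in $\mathcal M_f^\infty$ by Lemma 2.1(a). The finitely supported measures are dense in it: collapse small pieces of this compact set to points and send the remaining mass to $\Delta$. In particular, every $\mathrm{OT}_\infty$-limit of averages of finite diagrams lies in $\mathcal M_c^\infty$.

**Definition 4.3.** For $S\subset\mathcal M_c^\infty$, define the *mass*, the *thickness* and the set of *island masses* at scale $r$ by
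$$M_S(r)=\sup_{\mu\in S}\mu(\mathbb W_r),\qquad \tau_S(r)=\inf\{\mu(B(x,r)):\mu\in S,\ x\in\operatorname{spt}\mu\cap\mathbb W_{2r}\},$$
$$\Lambda_S(r)=\{\mu(A):\mu\in S,\ A\text{ an }r\text{-island of }\mu\}.$$
Let $\gamma_S(r)$ be the infimal distance between distinct elements of $\Lambda_S(r)$, with $\inf\emptyset=\infty$. The *modulus* of $S$ is
$$\kappa_S(r)=\max\Big\{1,\ \frac{M_S(r)}{\min(\tau_S(r),\gamma_S(r))}\Big\}.$$
We set it equal to $\infty$ if $M_S(r)=\infty$ or the denominator is zero.

We now describe finitely many features that determine a measure in $S$ up to distance $O(r)$. Fix $r$. Assume that $\bigcup_{\mu\in S}\operatorname{spt}\mu\cap\mathbb W_r$ is bounded and that $\kappa=\kappa_S(r)$ is finite. We may also assume $M=M_S(r)>0$, since otherwise $S$ has diameter at most $r$. Put
$$\delta=M/\kappa\le\min(\tau_S(r),\gamma_S(r)),\qquad \eta=10^{-4}.$$

For $c\in r\mathbb Z^2$, consider the tent function
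$$f_c(x)=\Big(1-\frac{|b_x-b_c|}{r}\Big)_+\Big(1-\frac{|t_x-t_c|}{r}\Big)_+ .$$
These functions sum to $1$. Let $V$ be the finite set of lattice points $c$ with $t_c\ge2r$ for which $p_c(\mu):=\int f_c\,d\mu$ is positive for some $\mu\in S$. Write $N=|V|$, and $p_I=\sum_{c\in I}p_c$ for $I\subset V$. Then $f_c\in C_c(\mathbb W)$ for $c\in V$, and $p_V(\mu)\le M$.

Call $H\subset V$ *adapted* to $\mu$ if
$$\{c\in V:p_c(\mu)\ge\delta/16\}\subset H\subset\{c\in V:p_c(\mu)\ge\delta/32\}.$$
At most $16$ tents are nonzero on a ball $B(x,r)$, and their centers are at distance less than $2r$ from $x$. By the definition of thickness, an adapted set therefore satisfies
$$\operatorname{spt}\mu\cap\mathbb W_{3r}\subset H^{2r}.\tag{4.5}$$

For each $H\subset V$, we make the following choices, which depend only on $H$.

- Form a graph on $H\cup\{*\}$ by joining $h,h'$ when $\|h-h'\|\le7r$, and joining $h$ to $*$ when $t_h\le7r$. Every $h\in H$ has degree at most $225$.
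- Choose a rooted spanning tree in each component, with $*$ as the root of its own component.
- Define $\pi:V\to H\cup\{*\}$ by sending $c$ to a nearest point of $H$ if $\operatorname{dist}(c,H)\le3r$, and to $*$ otherwise.
- For $h\in H$, let $T_h\subset V$ be the preimage under $\pi$ of $h$ and its descendants. Using a depth-first traversal, order $V$ so that every $T_h$ is an interval. We call this the *$H$-order*.

**Lemma 4.4.** *Suppose that $H$ is adapted to both $\mu,\nu\in S$, and that $|p_{T_h}(\mu)-p_{T_h}(\nu)|\le\eta\delta$ for every $h\in H$. Then $\mathrm{OT}_\infty(\mu,\nu)\le15r$.*

*Proof.* Let $\mu_H$ be the measure with an atom of mass $p_{\pi^{-1}(h)}(\mu)\ge\delta/32$ at each $h\in H$. Send $f_c\mu$ to $\pi(c)$ whenever $\pi(c)\in H$. This moves mass by at most $4r$. By (4.5), all remaining mass has persistence at most $3r$, and we send it to $\Delta$. Thus $\mathrm{OT}_\infty(\mu,\mu_H)\le4r$, and likewise for $\nu$.

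Let $C$ be a component of the graph that does not contain $*$, so that $C\subset\mathbb W_{7r}$. Put $A=\operatorname{spt}\mu\cap C^{2r}$, which is nonempty. By (4.5), any $x\in\operatorname{spt}\mu\cap C^{4r}$ is within $2r$ of some $h\in H$. This $h$ is within $6r$ of $C$, so $h\in C$ and $x\in A$. Hence $A$ is an $r$-island of $\mu$.

The function $\sum_{\pi(c)\in C}f_c$ vanishes outside $C^{4r}$. It equals $1$ on $A$: if $x\in A$ and $f_c(x)>0$, then $c\in V$ is within $3r$ of $C$, so $\pi(c)$ is within $6r$ of $C$ and belongs to it. Therefore $\mu_H(C)=\mu(A)\in\Lambda_S(r)$, and similarly $\nu_H(C)\in\Lambda_S(r)$.

Put $d_h=p_{T_h}(\mu)-p_{T_h}(\nu)$. If $h$ is the root of $C$, then $d_h=\mu_H(C)-\nu_H(C)$. Since $|d_h|<\gamma_S(r)$, it follows that $d_h=0$.

For every non-root $h$, move mass $d_h$ from $h$ to its parent, reversing the direction if $d_h<0$. Here $*$ stands for the diagonal. At most $225\eta\delta<\delta/32$ leaves any $h\in H$, so all moves can be made at once from the original atoms. The mass at $h$ decreases by
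$$d_h-\sum_{h'\text{ child of }h}d_{h'}=\mu_H(\{h\})-\nu_H(\{h\}).$$
We have constructed a coupling of $\mu_H$ and $\nu_H$ of cost at most $7r$. The triangle inequality finishes the proof. ∎

**Theorem 4.5.** *A set $S\subset\mathcal M_c^\infty$ is relatively compact if and only if, for every $r>0$:*

1. *$\bigcup_{\mu\in S}\operatorname{spt}\mu\cap\mathbb W_r$ is bounded;*
2. *$M_S(r)<\infty$;*
3. *$\tau_S(r)>0$;*
4. *$\Lambda_S(r)$ is finite.*

*Conditions (2)–(4) together are equivalent to $\kappa_S(r)<\infty$.*

*Proof.* The last assertion holds because $\Lambda_S(r)\subset[0,M_S(r)]$.

Suppose that (1)–(4) hold. To each $\mu\in S$, assign the set $H=\{c\in V:p_c(\mu)\ge\delta/16\}$ and the integers $\lfloor 2p_I(\mu)/(\eta\delta)\rfloor$, where $I$ runs over the $N$ nonempty initial segments of the $H$-order. These integers form a nondecreasing sequence between $0$ and $J=\lfloor2\kappa/\eta\rfloor$. Two measures with the same data satisfy the hypotheses of Lemma 4.4. Hence $S$ is covered by at most
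$$2^N\binom{N+J}{N}\le\big(2e(1+J/N)\big)^N\tag{4.6}$$
sets of diameter at most $15r$.

Conversely, suppose that $S$ is relatively compact. Choose a finite net of measures $\sigma\in S$ at scale $s=r/10$, as in the proof of Theorem 4.2. Lemma 2.1(a) gives (1), and Theorem 4.2 then gives (2) and (3).

For (4), let $A$ be an $r$-island of $\mu$, and let $\mathrm{OT}_\infty(\mu,\sigma)<s$. Then
$$\mu(A)\le\sigma(A^s)\le\mu(A^{2s})=\mu(A).$$
The set $A'=A^s\cap\operatorname{spt}\sigma$ lies in the compact set $K_\sigma=\operatorname{spt}\sigma\cap\{t\ge r/2\}$. Partition $K_\sigma$ once into finitely many Borel pieces of diameter at most $s$.

Any $y\in K_\sigma$ within $s$ of $A'$ is within $s$ of some $x\in\operatorname{spt}\mu$. This $x$ is within $3s<r$ of $A$, so $x\in A$ and $y\in A'$. Thus $A'$ is a union of pieces, and $\mu(A)=\sigma(A')$ takes only finitely many values. ∎

For persistence diagrams, masses are integers, so (3) is automatic and (4) follows from (2). This recovers the criterion of [13]. For measures, neither condition is redundant. If $\lambda$ is area measure on $Q$, then $\{\lambda/j:j\ge1\}$ fails only (3), while $\{(1+1/j)\delta_x:j\ge1\}$ fails only (4).

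## 5. The Cost of Template Approximation

We first note that, among sets of locally bounded mass, compactness is exactly the hypothesis that the approximation theorem needs.

**Proposition 5.1.** *Let $S\subset\mathcal M^\infty$ satisfy $\sup_{\mu\in S}\mu(K)<\infty$ for every compact $K\subset\mathbb W$. Every bounded Lipschitz function on $S$ is a uniform limit of template polynomials if and only if $S$ is relatively compact.*

*Proof.* If $S$ is relatively compact, extend the function and apply [9, Theorem 3.5] on $\overline S$. Otherwise $S$ contains an infinite uniformly separated sequence, which has a vaguely convergent subsequence. Every template polynomial converges along this subsequence, whereas some bounded Lipschitz function alternates between $0$ and $1$ on it. ∎

### 5.1 Upper Bounds

In this section $C_0$ and $c_0$ denote positive absolute constants.

**Theorem 5.2.** *Let $S$ be a set of Radon measures supported in $Q$, let $0<r\le1/2$, and suppose that $\kappa=\kappa_S(r)<\infty$.*

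*(a) The set $S$ can be covered by at most $\exp\big(C_0r^{-2}\log(2+r^2\kappa)\big)$ sets of diameter at most $15r$.*

*(b) Every 1-Lipschitz $F:S\to\mathbb R$ is within $16r$ of a template polynomial of degree at most $C_0\kappa\log^3(1/r)$. Its templates are at most $4r^{-2}$ translates of one tent function.*

*Proof.* We use the notation of Section 4.2. Here $N\le(2+1/r)^2\le4r^{-2}$, so (a) follows from (4.6).

For (b), we add noise to the features in two rounds. The first round finds an adapted set, and the second estimates the sums in Lemma 4.4. Averaging over the noise gives an entire function, which we then truncate.

Since $S$ has diameter at most $1$, we may assume $0\le F\le1$. Put $u(\mu)=(p_c(\mu)/M)_{c\in V}$, so that $\|u(\mu)\|_1\le1$, and write $u_I=\sum_{c\in I}u_c$. Set
$$L=\lceil\log_2N\rceil+1,\qquad \varepsilon=\frac{\eta}{4L\kappa},\qquad m=\lceil\log_2(16N/r)\rceil,\qquad R=\frac{4m}{\varepsilon}.$$

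*Step 1: the noise.* Let $\psi(v)=(\sin v/v)^m$, and let $K(v)$ be the probability density proportional to $\psi(2v/\varepsilon)^2$. We have $\int_{-1}^1\psi^2\ge2(0.7)^m$ and $\int_{|v|\ge2}\psi^2\le4^{1-m}$. Also, the Fourier transform of $\psi$ is supported in $[-m,m]$. These facts and Plancherel's theorem give
$$\int_{|v|\ge\varepsilon}K(v)\,dv\le2^{1-m},\qquad \int_{\mathbb R}|K(v-w)|\,dv\le e^{R|\operatorname{Im}w|}\quad(w\in\mathbb C).\tag{5.1}$$
The map $w\mapsto\psi(\cdot-w)$ is entire with values in $L^2$, so $w\mapsto K(\cdot-w)$ is entire with values in $L^1$.

*Step 2: an entire approximation.* For each $H\subset V$ and $0\le j<L$, cut $V$ in the $H$-order into consecutive blocks of length $2^j$, the last possibly shorter. Call the resulting family $\mathcal D_H$. It has at most $3N$ members, and each point of $V$ belongs to at most $L$ of them. Every interval is a disjoint union of at most $2L$ members.

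For $z\in\mathbb R^{\mathcal D_H}$, say that $\nu\in S$ *fits* $(H,z)$ if $H$ is adapted to $\nu$ and $|z_I-u_I(\nu)|<\varepsilon$ for all $I\in\mathcal D_H$. If two measures fit the same pair, their sums $p_{T_h}$ differ by at most $4L\varepsilon M=\eta\delta$. By Lemma 4.4, they are within $15r$ of each other.

Let $\Phi(H,z)$ be the supremum of $F$ over the measures that fit $(H,z)$, or $0$ if there are none. This function is lower semicontinuous in $z$, hence measurable. For $y\in\mathbb R^V$ put $H(y)=\{c:y_c\ge3/(64\kappa)\}$, and define
$$G(u)=\int\prod_{c\in V}K(y_c-u_c)\left(\int\Phi(H(y),z)\prod_{I\in\mathcal D_{H(y)}}K(z_I-u_I)\,dz\right)dy .$$

When $u=u(\mu)$, this is an expectation involving at most $4N$ noise variables. By (5.1), they are all smaller than $\varepsilon$ in absolute value, except with probability at most $8N2^{-m}\le r/2$. When they are, $H(y)$ is adapted to $\mu$ because $\varepsilon\le1/(64\kappa)$, and $\mu$ fits $(H(y),z)$. Therefore
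$$|G(u(\mu))-F(\mu)|\le15r+r/2.$$

*Step 3: truncation.* Splitting the outer integral according to the value of $H(y)$ shows that $G$ is entire on $\mathbb C^V$. By (5.1) and the overlap bound for $\mathcal D_H$,
$$|G(u)|\le\exp\big(R(L+1)\|\operatorname{Im}u\|_1\big).$$
Let $u$ be real with $\|u\|_1\le1$, and apply Cauchy's estimate to $\zeta\mapsto G(\zeta u)$ on $|\zeta|=4$. The homogeneous Taylor term of degree $j$ has absolute value at most $e^{4R(L+1)}4^{-j}$ at $u$.

The Taylor polynomial of degree $k=\lceil8R(L+1)\rceil$ has real coefficients, and its error is at most $e^{k/2}4^{-k}\le2^{-m}\le r/2$. Finally,
$$k=O(\kappa mL^2)=O(\kappa\log^3(1/r)).\qquad∎$$

### 5.2 Lower Bounds

The next theorem allows arbitrary templates, chosen with knowledge of $F$, and arbitrary coefficients. Taking $a=16$ gives the comparison with Theorem 5.2.

**Theorem 5.3.** *Let $a\ge1$, $0<r\le1/(48a)$ and $\kappa\ge2r^{-2}$. There are a compact convex set $S$ of measures supported in $Q$, with $\kappa_S(r)\le\kappa$, and a 1-Lipschitz function $F$ on $S$ with the following properties.*

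*(a) Any cover of $S$ by sets of diameter at most $ar$ has at least $\exp\big(c_0(ar)^{-2}\log(2+r^2\kappa)\big)$ members.*

*(b) Any template polynomial within $ar$ of $F$ on $S$ uses at least $(ar)^{-2}/162$ templates and has degree at least $\lfloor\kappa/(90a^2)\rfloor$.*

*Proof.* Put $s=3ar\le1/16$, $\Theta=\kappa r^2/2\ge1$ and $\ell=\lceil1/(18s^2)\rceil$. Then $2\le\ell\le1/(10s^2)$. Choose distinct points $x_1,\dots,x_\ell$ from a grid of spacing $3s$ in $[0,1]\times[1/2,1]$. With $\lambda$ the area measure on $Q$, let
$$S=\Big\{\mu_\theta=\lambda+\sum_{i=1}^\ell\theta_i\delta_{x_i}\ :\ \theta_i\ge0,\ \sum_i\theta_i\le\Theta\Big\}.$$
These measures have no islands, and $\tau_S(r')\ge(r')^2$ at every scale $r'$. So $S$ is relatively compact by Theorem 4.5, and $\kappa_S(r)\le(1+\Theta)/r^2\le\kappa$. Since $S$ is vaguely closed, it is compact.

If $\mathrm{OT}_\infty(\mu_\theta,\mu_{\theta'})<s$, then Lemma 2.1(a) with $A=\{x_i\}$ gives $\theta_i\le\theta_i'+4s^2$. Hence
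$$\|\theta-\theta'\|_\infty\ge5s^2\quad\Longrightarrow\quad\mathrm{OT}_\infty(\mu_\theta,\mu_{\theta'})\ge s.\tag{5.2}$$

Let $J=\lfloor\Theta/(5s^2)\rfloor=\lfloor\kappa/(90a^2)\rfloor$, and note that $J\ge\Theta/(10s^2)\ge\Theta\ell$. The number of admissible $\theta$ in $5s^2\mathbb Z^\ell$ is $\binom{J+\ell}{\ell}\ge(1+\Theta)^\ell$. The corresponding measures are $s$-separated by (5.2), which proves (a).

For (b), put $\theta^*=5s^2(1,\dots,1)$ and $\theta^{(j)}=5s^2(j,0,\dots,0)$ for $0\le j\le J$. Let $F$ be the distance to the set
$$\{\mu_{\theta^*}\}\cup\{\mu_{\theta^{(j)}}:j\text{ even}\}.$$
Suppose that a template polynomial $G$ is within $s/3$ of $F$.

By (5.2), $F(\mu_{\theta^{(j)}})\ge s$ for odd $j$. Thus $G-s/2$ changes sign at least $J$ times along the first coordinate axis. The features are affine in $\theta$, so the degree of $G$ is at least $J$.

If $G$ uses fewer than $\ell$ templates, then some $v\in\mathbb R^\ell\setminus\{0\}$ satisfies $\sum_iv_if(x_i)=0$ for every template $f$ of $G$. Scale $v$ so that $\|v\|_\infty=5s^2$ and $v_2\ge0$. The vector $\theta^*+v$ is admissible because $10s^2\ell\le1$. It is at sup distance at least $5s^2$ from $\theta^*$ and from every $\theta^{(j)}$, so $F(\mu_{\theta^*+v})\ge s$. But $F(\mu_{\theta^*})=0$, and $G$ takes the same value at these two measures. This is a contradiction. ∎

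Multiplying all measures by one positive constant changes neither $\mathrm{OT}_\infty$ nor the modulus. So the required degree can be arbitrarily large even when the accuracy, the support and an upper bound on the mass are all fixed.

## 6. Expected Persistence Measures

Fix a subsample size $n\ge2$ and a homological degree $q$ with $0\le q<n$. For a metric probability space $(X,P)$ and $\mathbf x\in X^n$, let $D(\mathbf x)$ be the reduced degree-$q$ Vietoris–Rips diagram, in which a simplex enters at its diameter. The expected persistence measure is $\mu_X=\int D(\mathbf x)\,dP^n(\mathbf x)$.

**Proposition 6.1.** *Let $v:(0,\infty)\to(0,1]$. Let $S$ consist of the measures $\mu_X$ for which $X$ is compact and connected, has diameter at most $1$, and gives mass at least $v(\rho)$ to every closed ball of radius $\rho$. Then $S$ is relatively compact, and*
$$\kappa_S(r)\le\binom{n}{q+1}v(r/8)^{-n}.$$

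*Proof.* Each diagram lies in $Q$ and has at most $\binom n{q+1}$ points. Moving each sample point by at most $\rho$ changes filtration values by at most $2\rho$. By stability [5], the two diagrams then have a matching of cost at most $4\rho$ in our coordinates.

Let $y\in\operatorname{spt}\mu_X\cap\mathbb W_{2r}$. Some diagram $D(\mathbf x)$ has a point within $r/2$ of $y$. Every tuple that is coordinatewise within $r/8$ of $\mathbf x$ then has a diagram point in $B(y,r)$. Hence $\tau_S(r)\ge v(r/8)^n$. The same argument shows that every point of every $D(\mathbf x)$ lies in $\operatorname{spt}\mu_X$.

Suppose that $A$ is an island of $\mu_X$. By stability, the number of points of $D(\mathbf x)$ in $A$ is locally constant on the connected space $X^n$. It is zero on constant tuples, so $\mu_X(A)=0$, which is impossible. Thus there are no islands, and Theorem 4.5 applies. ∎

The modulus can indeed grow exponentially in $n$. For the uniform measure on $[0,1]$ and $q=0$, each of the $n-1$ gaps between consecutive sample points exceeds $t$ with probability $(1-t)^n$. Comparing $\mathbb W_r$ with the ball $B((0,1),r)$ gives $\kappa_{\{\mu_X\}}(r)\ge((1-r)/r)^n$ for $r<1/2$.

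**Counterexample 6.2.** Connectedness cannot be omitted. Let $X$ consist of two points at distance $1$, with masses $\theta$ and $1-\theta$, where $\theta\in[1/3,1/2]$. In degree zero,
$$\mu_X=\big(1-\theta^n-(1-\theta)^n\big)\,\delta_{(0,1)}.$$
This family has infinitely many island masses, so it is not relatively compact.

More generally, by Theorem 4.5, a family of measures supported on one finite set is relatively compact only if it is finite. This applies to expected sublevel-set diagrams of images whose intensities lie in a fixed finite set.

## 7. Discussion

We have shown that supports and moments cannot detect compactness, characterized relative compactness in $\mathcal M_f^\infty$, and bounded the cost of template approximation for measures in the unit square.

Three questions remain open. First, Theorem 4.2 does not cover measures with infinite mass away from the diagonal or with unbounded persistence, although the negative answer of Corollary 3.2 applies to those larger spaces too. Second, our degree bounds differ by a factor $\log^3(1/r)$. Third, Theorem 5.3 concerns the worst set with a given modulus, and particular sets may be easier. We do not know whether the families of Proposition 6.1 require a degree exponential in the subsample size.
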